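\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\VC}{\operatorname{VC}}

\title{Private Component-by-Component Learning\\ without Carrying Samples Forward}
\author{Claude}
\date{Autonomous unpublished manuscript}

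\begin{document}
\maketitle

\begin{abstract}
Karni and Tsfadia showed that $k$ component oracles, each private and accurate only on realizable samples, can be combined into a proper private PAC learner with a $\widetilde O(\sqrt k/\eps)$ overhead in sample size. Their learner passes a relabeled sample from each round to the next, and much of their proof deals with the dependence this creates. We give a short proof of their theorem, with the same sample bound and the same oracle parameters. In our learner, every round relabels a new subsample by consulting the original input, and passes on only the component it chose. Each round is then private by itself and raises the best attainable training error only slightly. The only outside results in the proof are advanced composition, Sauer's lemma, and the relative deviation inequality of Vapnik and Chervonenkis.
\end{abstract}

\section{Introduction}

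A learner is differentially private if no single training example has much influence on the distribution of the classifier it publishes \cite{DMNS06,KLNRS11}. Since private algorithms compose, it is natural to assemble a complicated classifier from privately chosen pieces. This note concerns a theorem of Karni and Tsfadia \cite{KT26}, which allows this even when the algorithms for the pieces have guarantees only on noiseless data.

\subsection{Private Component-by-Component Learning}

Suppose that a concept is described by $k$ components, such as the coordinates of a halfspace or the arguments of a Boolean combination, and that each component has an oracle. The oracle receives the prefix chosen so far and a sample that some concept with this prefix labels perfectly. It privately picks the next component, in such a way that some concept with the longer prefix errs on at most a $\tau$ fraction of the sample. On other samples it promises neither privacy nor accuracy. Because one oracle leaves error $\tau$ and the next needs error zero, the oracles cannot simply be chained.

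Karni and Tsfadia chain them with the LabelBoost procedure of Beimel, Nissim and Stemmer \cite{BNS15}, using the labels of each subsample to label the next. A subsample therefore takes part in two rounds, and it cannot be published between them. To handle this, they divide the input into an initialization block and two alternating reservoirs, and prove two extensions of the LabelBoost privacy lemma. They then analyze the rounds in pairs, treat the initialization separately, and compose over a transcript augmented with relabeled samples.

\subsection{Our Results}

We give a new proof of their main theorem. Write $M_A(\tau)$ for the sample size the oracles need at accuracy $\tau$, with their other parameters suppressed.

\begin{theorem}[\cite{KT26}; informal version of Theorem~\ref{thm:main}]
A class of VC dimension $v$ with $k$ private component oracles has a proper realizable $(\alpha,\beta)$-PAC learner that is $(\eps,\delta)$-differentially private on all inputs and has sample complexity
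\[
\widetilde O\left(\frac{\sqrt k}{\eps}\max\left\{\frac{kv}{\alpha},\;M_A\Bigl(\frac{\alpha}{40k}\Bigr)\right\}\right).
\]
\end{theorem}

Our learner repeats one three-line step $k$ times on the unchanged input. It needs no initialization, reservoirs, paired rounds or augmented transcript. The original proof, which is the only earlier one we know of, also imports the LabelBoost weight comparison and a subsampling amplification theorem. Here the privacy of a round is proved directly from the definition. The analysis also yields an agnostic guarantee (Remark~\ref{rem:agnostic}). We do not revisit the oracles that \cite{KT26} constructs for halfspaces and Boolean compositions.

\subsection{Related Work}

The framework, the theorem, and the plan of restoring realizability in every round at a cost controlled by subsampling and advanced composition all come from \cite{KT26}. Relabeling with the exponential mechanism \cite{MT07} before calling a private algorithm is due to \cite{BNS15}. So is the counting idea behind Lemma~\ref{lem:two}, that one extra point splits a labeling in at most two. Alon, Beimel, Moran and Stemmer \cite{ABMS20} use relabeling scores defined by minimizing over completions. Dagan and Feldman \cite{DF20} take the candidate labelings from a subsample and score them on the whole input.

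The closest antecedent of our step is the realizable-to-agnostic transformation of Li, Wang and Ye \cite{LWY25}. They split the input into a subsample $T$ and its complement $W$, and score a candidate $h$ by $\min_f\{\disc_T(h,f)+\err_W(f)\}$. One round of our learner is a variant of their transformation, in which $f$ must agree with $h$ on $T$ and is evaluated on the entire input. What we add is the observation that iterating such a step proves the theorem of \cite{KT26}, together with a short analysis of the variant. Lemma~\ref{lem:round} is an elementary case of amplification by subsampling \cite{KLNRS11}. The order of comparisons that keeps the factor $4$ off the additive term in Lemma~\ref{lem:two} also appears in Yu, Deng and Liu \cite[Lemma~2.7]{YDL27}.

\subsection{Paper Organization}

Section~\ref{sec:technique} explains the idea. Sections~\ref{sec:prelim} and~\ref{sec:framework} contain the standard tools and the oracle model. The theorem and the learner are stated in Section~\ref{sec:learner}, and the proof occupies Sections~\ref{sec:privacy} and~\ref{sec:utility}.

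\section{Our Technique}\label{sec:technique}

Let the input $S$ have $n=rm$ records, where $m$ is the sample size given to an oracle and $r\approx\sqrt k/\eps$. A round draws $m$ points $T$ from $S$ and considers the labelings of $T$ by concepts that extend the current prefix. The score of a labeling is the error \emph{on all of $S$} of the \emph{best} such concept producing it. The exponential mechanism picks a labeling, and the oracle is run on the result.

\paragraph{Privacy analysis sketch.}
A record can affect a round in two ways. It moves each score by at most $1/n$, which costs $O(m/n)=O(1/r)$ in privacy. With probability $1/r$ it also appears in $T$. In that case, the best concept behind a labeling of $T$ labels any neighboring $T'$ almost identically and with a score that is no worse. This bounds the cost by a constant, which the sampling reduces to $O(1/r)$. The rounds communicate only through the prefix, so composition applies directly.

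\paragraph{Utility analysis sketch.}
We follow one number: the least error on $S$ of a concept extending the current prefix. It starts at zero and grows by $O(\tau)$ per round. We never estimate a population error to within an additive $\tau$, which would cost about $v/\tau^2$ examples, as would a black-box use of an agnostic learner in each round. We only need disagreements of size $O(\tau)$ to remain $O(\tau)$ when we move from $T$ to $S$, and for this $\widetilde O(v/\tau)$ examples suffice.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and PAC Learning}

Let $\cZ=\cX\times\{0,1\}$. Samples are sequences, logarithms are natural, and we make the measurability assumptions customary in VC theory. The sequence of points of a labeled sample $S$ is $U(S)$. For $T\in\cX^s$ and $h:\cX\to\{0,1\}$, the sample $T^h\in\cZ^s$ is $T$ labeled by $h$. For a class $\cH$, put
\[
\Pi_\cH(T):=\{T^h:h\in\cH\},\qquad \Pi_\cH(s):=\max_{T\in\cX^s}|\Pi_\cH(T)|.
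\]
The samples $T^h$ with $h\in\cH$ are called \emph{$\cH$-realizable}.

We write $\err_S(h)$ for the fraction of $S$ that $h$ mislabels, and $\disc_T(g,h)$ for the fraction of $T$ on which $g\ne h$. For a distribution $\cD$ on $\cZ$ with marginal $\cD_X$, the corresponding probabilities are $\err_\cD(h)$ and $\disc_{\cD_X}(g,h)$. We call $\cD$ \emph{$\cC$-realizable} if $\err_\cD(h^\star)=0$ for some $h^\star\in\cC$. A \emph{proper $(\alpha,\beta,n)$-PAC learner} for $\cC$ always outputs a member of $\cC$, and for each $\cC$-realizable $\cD$, its output $h$ on $S\sim\cD^n$ has $\err_\cD(h)\le\alpha$ with probability at least $1-\beta$.

\subsection{Differential Privacy}

Two sequences of equal length are \emph{neighbors} if they differ in at most one position. A mechanism $M$ is \emph{$(\eps,\delta)$-differentially private} (DP) if
\begin{equation}\label{eq:dp}
\Pr[M(S)\in E]\le e^\eps\Pr[M(S')\in E]+\delta
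\end{equation}
for all neighbors $S,S'$ and all events $E$. It is \emph{$(\eps,\delta)$-DP on $\cH$-realizable inputs} if \eqref{eq:dp} holds whenever both neighbors are $\cH$-realizable, not necessarily by the same concept.

\begin{theorem}[Advanced composition {\cite[Theorem~III.3]{DRV10}}]\label{thm:composition}
Run $k$ mechanisms in sequence on the same input. Suppose that each is $(\eta,\zeta)$-DP for every fixed value of the earlier outputs. Then, for every $\delta'\in(0,1)$, their joint output is
$\bigl(\eta\sqrt{2k\log(1/\delta')}+k\eta(e^\eta-1),\;k\zeta+\delta'\bigr)$-DP.
\end{theorem}

\subsection{Learning-Theoretic Tools}

\begin{lemma}[Sauer \cite{Sauer72}]
If $\VC(\cC)=v$ and $s\ge v\ge1$, then $\Pi_\cC(s)\le(es/v)^v$.
\end{lemma}

\begin{theorem}[Vapnik--Chervonenkis; see {\cite[Theorem~5.1]{BBL05}}]\label{thm:vc}
Let $\cF\subseteq\{0,1\}^\cX$ and $\tau>0$. Let $Pf$ be the mean of $f$ under a distribution on $\cX$, and let $P_sf$ be its average over $s$ independent draws. Each of the events
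\[
\bigl\{\exists f\in\cF:\ Pf-P_sf>\sqrt{\tau Pf}\bigr\},\qquad
\bigl\{\exists f\in\cF:\ P_sf-Pf>\sqrt{\tau P_sf}\bigr\}
\]
has probability at most $4\,\Pi_\cF(2s)\,e^{-\tau s/4}$.
\end{theorem}

Given $\cC$ and $\cD$, call a sequence of points $T$ \emph{$\tau$-typical} if, for all $g,h\in\cC$, each of $\disc_T(g,h)$ and $\disc_{\cD_X}(g,h)$ is at most twice the other plus $\tau$.

\begin{corollary}\label{cor:typical}
Let $\VC(\cC)=v\ge1$, let $\tau,\gamma\in(0,1)$, and let
\[
s\ge m_0(\tau,\gamma):=\frac8\tau\Bigl(2v\log\frac{32}{\tau}+\log\frac8\gamma\Bigr).
\]
Then
\begin{equation}\label{eq:count}
8\,\Pi_\cC(2s)^2e^{-\tau s/4}\le\gamma,
\end{equation}
and $T\sim\cD_X^s$ is $\tau$-typical with probability at least $1-\gamma$.
\end{corollary}

\begin{proof}
The inequality $ex\le e^x$ gives $2es/v\le(32/\tau)e^{\tau s/(16v)}$. By Sauer's lemma, the left side of \eqref{eq:count} is thus at most $8(32/\tau)^{2v}e^{-\tau s/8}\le\gamma$. Now apply Theorem~\ref{thm:vc} to $\cF=\{g\oplus h:g,h\in\cC\}$, for which $\Pi_\cF(2s)\le\Pi_\cC(2s)^2$. Typicality follows because $a-b\le\sqrt{\tau a}\le(a+\tau)/2$ implies $a\le2b+\tau$.
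\end{proof}

\section{Component-by-Component Learning Framework}\label{sec:framework}

We use the model of \cite[Section~4]{KT26}. A \emph{$k$-component parameterization} of $\cC$ lists its concepts as $c_{y_1,\dots,y_k}$, where $(y_1,\dots,y_k)$ ranges over a set of valid tuples. A prefix $y_{\le i}=(y_1,\dots,y_i)$ is \emph{valid} if it begins some valid tuple, and $\cC(y_{\le i})$ is the nonempty set of concepts given by those tuples. We abbreviate $y_{\le i-1}$ to $y_{<i}$. The empty prefix gives $\cC$, and a full prefix gives a single concept.

\begin{assumption}[Private component oracles \cite{KT26}]\label{ass:oracle}
For all $\tau,\beta_A,\delta_A\in(0,1)$ with $\delta_A\le\beta_A$ and all $\eps_A\in(0,4]$, there are algorithms $A_1,\dots,A_k$ with the following properties, for each valid prefix $y_{<i}$ and each sample size $m$.
\begin{enumerate}
\item \textbf{Validity.} On every $R\in\cZ^m$, the output $y_i\leftarrow A_i(y_{<i};R)$ makes $y_{\le i}$ valid.
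\item \textbf{Privacy.} $A_i(y_{<i};\cdot)$ is $(\eps_A,\delta_A)$-DP on $\cC(y_{<i})$-realizable inputs.
\item \textbf{Utility.} If $R\in\cZ^m$ is $\cC(y_{<i})$-realizable and $m\ge M_A(\tau,\beta_A,\eps_A,\delta_A)$, then with probability at least $1-\beta_A$ some $g\in\cC(y_{\le i})$ has $\err_R(g)\le\tau$.
\end{enumerate}
\end{assumption}

\section{Generic Learner}\label{sec:learner}

\begin{theorem}[{\cite[Theorem~5.1]{KT26}}]\label{thm:main}
Suppose that $\cC$ has VC dimension $v$, a $k$-component parameterization, and oracles as in Assumption~\ref{ass:oracle}. Let $\eps,\alpha,\beta,\delta\in(0,1)$ with $\delta\le\beta$. Then $\cC$ has a proper $(\alpha,\beta,n)$-PAC learner that is $(\eps,\delta)$-DP on all inputs, where
\[
n=O\left(\frac{\sqrt{k\log(2/\delta)}}{\eps}
\max\left\{\frac{kv}{\alpha}\log\frac{320k^2}{\alpha\beta},\;
M_A\Bigl(\frac{\alpha}{40k},\frac{\beta}{4k},4,\frac{\delta}{16ek}\Bigr)\right\}\right).
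\]
\end{theorem}

A class with $v=0$ has only one concept, so assume $v\ge1$. We run the oracles with
\[
\tau:=\frac{\alpha}{40k},\qquad \beta_A:=\frac{\beta}{4k},\qquad \eps_A:=4,\qquad \delta_A:=\frac{\delta}{16ek}\le\beta_A,
\]
and set
\[
m:=\bigl\lceil\max\{m_0(\tau,\beta_A),\,M_A(\tau,\beta_A,\eps_A,\delta_A)\}\bigr\rceil,\qquad
r:=\biggl\lceil\frac{700\sqrt{k\log(2/\delta)}}{\eps}\biggr\rceil,\qquad n:=rm.
\]
Since $m_0(\tau,\beta_A)=\frac{320k}{\alpha}\bigl(2v\log\frac{1280k}{\alpha}+\log\frac{32k}{\beta}\bigr)$, this $n$ satisfies the stated bound.

For a nonempty class $\cH\subseteq\cC$, a dataset $S\in\cZ^n$ and any $T\in\cX^m$, define a score and a probability distribution on the finite set of labelings $R\in\Pi_\cH(T)$ by
\begin{equation}\label{eq:score}
q_S(R):=\min\{\err_S(h):h\in\cH,\ T^h=R\},\qquad
\pi_{S,T}(R):=\frac{e^{-m\,q_S(R)}}{Z_{S,T}},
\end{equation}
where $Z_{S,T}$ is the normalizing sum. The minimum is attained because $\err_S$ takes finitely many values. We call a minimizer a \emph{best witness} for $R$.

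\begin{algorithm}[H]
\caption{\textsc{ResampleLearner}}\label{alg:learner}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $S\in\cZ^n$, whose positions are divided into $m$ consecutive groups of size $r$.
\For{$i=1,\dots,k$}
\State Pick a uniform position in each group, independently. Let $T_i\in\cX^m$ list their points.
\State Draw $R_i\sim\pi_{S,T_i}$, using the class $\cH=\cC(y_{<i})$ in \eqref{eq:score}.
\State $y_i\leftarrow A_i(y_{<i};R_i)$.
\EndFor
\State \Return $c_{y_1,\dots,y_k}$.
\end{algorithmic}
\end{algorithm}

On every input, all prefixes are valid, so the learner is well defined and proper. Each $R_i$ is $\cC(y_{<i})$-realizable by construction. Theorem~\ref{thm:main} follows from Corollaries~\ref{cor:privacy} and~\ref{cor:utility} below.

\section{Privacy Analysis}\label{sec:privacy}

\subsection{A Single Round}

Fix a round $i$, a valid prefix $y_{<i}$ and an event $E$, and let $\cH=\cC(y_{<i})$. Put
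\[
a(R):=\Pr[A_i(y_{<i};R)\in E],\qquad
p(S,T):=\sum_{R\in\Pi_\cH(T)}\pi_{S,T}(R)\,a(R),\qquad K:=4e^{\eps_A}.
\]
The round outputs an element of $E$ with probability $\mathbb E[p(S,T_i)]$. We first vary the two arguments of $p$ separately, without requiring the points of $T$ to come from $S$.

\begin{lemma}\label{lem:two}
For all neighbors $S,S'\in\cZ^n$ and all neighbors $T,T'\in\cX^m$,
\[
\textup{(a)}\quad p(S,T)\le e^{2/r}p(S',T),\qquad\qquad
\textup{(b)}\quad p(S,T)\le K\,p(S,T')+\delta_A.
\]
\end{lemma}

\begin{proof}
(a) Replacing $S$ by $S'$ changes every $\err_S(h)$, and hence every score, by at most $1/n$. The numerator and the denominator of $\pi_{S,T}(R)$ therefore each change by a factor of at most $e^{m/n}=e^{1/r}$.

(b) For each $R\in\Pi_\cH(T)$, choose a best witness $h$ and let $\phi(R):=(T')^h\in\Pi_\cH(T')$. This map has three properties.
\begin{enumerate}
\item[(i)] $R$ and $\phi(R)$ are $\cH$-realizable neighbors, so $a(R)\le e^{\eps_A}a(\phi(R))+\delta_A$.
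\item[(ii)] $q_S(\phi(R))\le\err_S(h)=q_S(R)$.
\item[(iii)] $\phi$ is at most two-to-one, since $\phi(R)$ determines all labels of $R$ but at most one.
\end{enumerate}
By (ii) and (iii), $Z_{S,T}\le2Z_{S,T'}$. Exchanging the roles of $T$ and $T'$ gives $Z_{S,T'}\le2Z_{S,T}$, which together with (ii) yields $\pi_{S,T}(R)\le2\pi_{S,T'}(\phi(R))$. Using (i), then this inequality, and then (iii), we get
\begin{align*}
p(S,T)-\delta_A
&\le e^{\eps_A}\sum_R\pi_{S,T}(R)\,a(\phi(R))\\
&\le2e^{\eps_A}\sum_R\pi_{S,T'}(\phi(R))\,a(\phi(R))
\le4e^{\eps_A}p(S,T').\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:round}
For every fixed valid prefix $y_{<i}$, the mechanism $S\mapsto y_i$ of round $i$ is $\bigl(\frac{K+2}{r},\frac{\delta_A}{r}\bigr)$-DP.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ agree outside a position $j_0$, and let $G$ be the group containing $j_0$. Fix the positions picked in all other groups. For $j\in G$, let $V_j$ and $V'_j$ be the values of $T_i$ on inputs $S$ and $S'$ when $j$ is picked from $G$. Set
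\[
\bar p:=\frac1r\sum_{j\in G}p(S,V'_j).
\]
Every $V'_j$ is a neighbor of $V_{j_0}$, so averaging Lemma~\ref{lem:two}(b) over $j$ gives $p(S,V_{j_0})\le K\bar p+\delta_A$. For $j\ne j_0$ we have $V_j=V'_j$. Hence
\[
\frac1r\sum_{j\in G}p(S,V_j)
\le\bar p+\frac{K\bar p+\delta_A}{r}
\le e^{(K+2)/r}\cdot\frac1r\sum_{j\in G}p(S',V'_j)+\frac{\delta_A}{r},
\]
where the last step uses $1+K/r\le e^{K/r}$ and Lemma~\ref{lem:two}(a). Averaging over the positions in the other groups completes the proof.
\end{proof}

\subsection{Privacy Calibration}

\begin{corollary}\label{cor:privacy}
\textsc{ResampleLearner} is $(\eps,\delta)$-DP.
\end{corollary}

\begin{proof}
Since $K+2=4e^4+2<221$, we have $\eta:=(K+2)/r\le\eps/\bigl(3\sqrt{k\log(2/\delta)}\bigr)<1$, and so $e^\eta-1\le2\eta$. By Lemma~\ref{lem:round} and Theorem~\ref{thm:composition} with $\delta'=\delta/2$, the tuple $(y_1,\dots,y_k)$ is DP with parameters at most
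\[
\frac{\sqrt2}{3}\,\eps+\frac{2\eps^2}{9\log2}\le\eps
\qquad\text{and}\qquad
\frac{k\delta_A}{r}+\frac\delta2\le\delta.
\]
The output is a function of this tuple.
\end{proof}

\section{Utility Analysis}\label{sec:utility}

For $0\le i\le k$, let $\opt_i:=\min\{\err_S(h):h\in\cC(y_{\le i})\}$.

\begin{lemma}\label{lem:utility}
Let $\cD$ be any distribution on $\cZ$, and let $S\sim\cD^n$. With probability at least $1-\beta$, the sequence $U(S)$ is $\tau$-typical and $\opt_i\le\opt_{i-1}+8\tau$ for every $i\in[k]$.
\end{lemma}

\begin{proof}
Consider the following events, where $i$ ranges over $[k]$.
\begin{enumerate}
\item \emph{Each of $U(S),T_1,\dots,T_k$ is $\tau$-typical.} The positions defining $T_i$ are distinct and independent of $S$, so $T_i\sim\cD_X^m$. By Corollary~\ref{cor:typical}, each of the $k+1$ sequences fails with probability at most $\beta_A$.

\item \emph{The score $q_S(R_i)$ in round $i$ is at most $\opt_{i-1}+\tau$.} Condition on $S$, $y_{<i}$ and $T_i$. Every concept in $\cC(y_{<i})$ produces some labeling of $T_i$, so the least score is exactly $\opt_{i-1}$. A labeling with score above $\opt_{i-1}+\tau$ therefore has probability at most $e^{-\tau m}$. By \eqref{eq:count}, the failure probability is at most $\Pi_\cC(m)e^{-\tau m}\le\beta_A$.

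\item \emph{Some $g_i\in\cC(y_{\le i})$ has $\err_{R_i}(g_i)\le\tau$.} Conditioned on everything before the oracle call, this fails with probability at most $\beta_A$, because $R_i$ is $\cC(y_{<i})$-realizable.
\end{enumerate}
By a union bound, all of them hold except with probability $(3k+1)\beta_A\le\beta$. Suppose they do, and let $h_i$ be a best witness for $R_i$. Then $\disc_{T_i}(g_i,h_i)=\err_{R_i}(g_i)\le\tau$. Typicality of $T_i$ gives $\disc_{\cD_X}(g_i,h_i)\le3\tau$, and typicality of $U(S)$ then gives $\disc_{U(S)}(g_i,h_i)\le7\tau$. Therefore
\[
\opt_i\le\err_S(g_i)\le\err_S(h_i)+7\tau=q_S(R_i)+7\tau\le\opt_{i-1}+8\tau.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:utility}
\textsc{ResampleLearner} is a proper $(\alpha,\beta,n)$-PAC learner for $\cC$.
\end{corollary}

\begin{proof}
Let $h^\star\in\cC$ have $\err_\cD(h^\star)=0$. Almost surely $h^\star$ labels $S$ correctly, so $\opt_0=0$. The output $c$ is the only member of $\cC(y_{\le k})$. On the event of Lemma~\ref{lem:utility} we thus have $\disc_{U(S)}(c,h^\star)=\opt_k\le8k\tau$, and typicality of $U(S)$ gives
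\[
\err_\cD(c)=\disc_{\cD_X}(c,h^\star)\le16k\tau+\tau\le\alpha.\qedhere
\]
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}[Agnostic learning]\label{rem:agnostic}
Lemma~\ref{lem:utility} does not assume that $\cD$ is realizable. For every $\cD$, it gives $\err_S(c)\le\min_{h\in\cC}\err_S(h)+\alpha/5$ with probability at least $1-\beta$. Both this bound and privacy remain valid if $r$ is increased. Choose $r$ so that $n$ also exceeds a large constant times $(v+\log(1/\beta))/\alpha^2$. Uniform convergence \cite[Theorem~6.8]{SB14} then gives $|\err_S(h)-\err_\cD(h)|\le2\alpha/5$ for all $h\in\cC$, with probability at least $1-\beta$. The same learner therefore achieves $\err_\cD(c)\le\inf_{h\in\cC}\err_\cD(h)+\alpha$ with probability at least $1-2\beta$. The added term in the sample size depends on neither $k$ nor $\eps$.
\end{remark}

\end{document}
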